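\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ta}{\mathrm{a}}
\newcommand{\ts}{\mathrm{s}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}}

\title{\Large \bf
Altruism Worsens Congestion by at Most a Factor $1+1/\eu$ in Series-Parallel Games with Posynomial Latencies and Unrestricted Routes
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
When some selfish drivers start to account for the delay they cause others, total congestion may go up.
We determine by how much, for nonatomic games on series-parallel networks in which every agent may use every route.
Hill and Brown stated that in these games a larger fraction of altruists never raises total latency.
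That statement is false, and we prove a sharp replacement under the same hypotheses.
In a population of selfish and fully altruistic agents, raising the altruistic fraction from any smaller value to $r^\ta$ multiplies equilibrium total latency by at most $1+(1-r^\ta)/\eu$, provided the latencies are polynomials with non-negative coefficients (posynomials).
For general convex latencies the factor is $2-r^\ta$.
With the degree unrestricted, both factors are best possible for every pair of fractions.
For populations with several levels of altruism, compared with an all-selfish population, the worst-case factors are exactly $1+1/\eu$ and $2$.
Finally, the series-parallel networks on which total latency never increases with the altruistic fraction are exactly the series of linearly independent networks.
On every other series-parallel network, the full worst case can be approached.
\end{abstract}

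\section{INTRODUCTION}\label{sec:Intro}

Navigation software and autonomous fleets let a designer choose the objective by which part of the traffic selects its routes.
Drivers who minimize their own travel time ignore the delay they impose on others.
The resulting loss relative to optimal routing, the \textit{price of anarchy}, grows without bound with the degree of the latency functions~\cite{roughgarden}.
A natural remedy is to make vehicles \textit{altruistic}, so that they count this delay as a cost of their own.
If all agents do so, equilibria are optimal~\cite{chenKempe}.

In practice adoption is gradual, and a partly altruistic population can do worse than a selfish one.
The worst-case ratio between their total latencies is called the \textit{perversity index}~\cite{brownMarden}.
It can grow linearly with the degree of the latencies when the two kinds of agents have access to different routes~\cite{brown}.
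Hill and Brown~\cite{hillBrown} therefore considered series-parallel networks in which all routes are open to everyone.
Their main theorem states that total latency is then non-increasing in the fraction of altruists.

This conclusion does not hold.
An earlier example of Sekar, Zheng, Ratliff and Zhang~\cite{sekar} already conflicts with it, and Section~\ref{sec:Affine} refutes its precise statement.
The question of this paper is thus what can be guaranteed on these networks.
We find that the harm is bounded by a small constant, however steep the latencies and however large the network, and we compute that constant.

Our results concern series-parallel networks with all routes open to all agents:
\begin{enumerate}
\item Theorem~\ref{thm:Main} treats populations of selfish and fully altruistic agents.
Raising the altruistic fraction to $r^\ta$ increases total latency by a factor of at most $1+(1-r^\ta)/\eu$ for posynomial latencies, and at most $2-r^\ta$ for convex latencies.
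If the degree is unrestricted, neither factor can be lowered, even for an arbitrarily small increase in the fraction.

\item Theorem~\ref{thm:Levels} proves the same bounds for any finite number of altruism levels, when the comparison is with an all-selfish population.
The perversity index is therefore $1+1/\eu\approx1.368$ for posynomials and $2$ for convex latencies.

\item Theorem~\ref{thm:Dichotomy} shows that the conclusion of~\cite{hillBrown} is valid exactly on series of linearly independent networks.
Each of the remaining series-parallel networks has the full perversity index.
\end{enumerate}

\noindent\textit{Organization:}
Section~\ref{sec:Model} sets up the game and reviews earlier work.
The theorems are stated in Section~\ref{sec:Contribution}.
Their upper bounds are proved in Section~\ref{sec:Proof}, and the matching examples are built in Section~\ref{sec:Examples}.
Section~\ref{sec:Conclusion} lists open questions, and the Appendix proves the lemmas.

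\section{Model and Related Work}\label{sec:Model}

\subsection{Routing Problem}

One unit of traffic travels from an origin $o$ to a destination $t$ in a directed network $(V,E)$.
The network is \textit{series-parallel}: it is built from single edges by repeatedly forming series compositions $H_1+H_2$ and parallel compositions $H_1\|H_2$.
We fix such a construction and call the networks occurring in it \textit{components}.
A \textit{path of} a component joins its two terminals, and a \textit{route} is a path of the whole network.
Given a flow $x$, we write $x_e$ for the flow on edge $e$ and $x_H$ for the flow through component $H$.

Each edge has a latency function $\ell_e:[0,1]\to[0,\infty)$ that is non-decreasing, convex and continuously differentiable.
We call such latencies simply \textit{convex}.
They include the \textit{posynomials}, or polynomials with non-negative coefficients, used in~\cite{hillBrown}.
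The \textit{total latency} of $x$ is
\begin{equation}
\LL(x)=\sum_{e\in E}x_e\ell_e(x_e).
\end{equation}
The \textit{marginal cost} of $e$ is $m_e(u)=\ell_e(u)+u\ell_e'(u)$.
It is non-decreasing and at least $\ell_e(u)$.
For a path $p$, we write $\ell_p(x)$ and $m_p(x)$ for the sums of $\ell_e(x_e)$ and $m_e(x_e)$ over $e\in p$.

\subsection{Heterogeneous Routing Game}

An agent with \textit{altruism level} $\beta\in[0,1]$ assigns to path $p$ the cost
\begin{equation}
c_p^\beta(x)=(1-\beta)\ell_p(x)+\beta m_p(x),
\end{equation}
as in~\cite{chenKempe}.
A population has finitely many levels, and $x^\beta$ is the flow of level $\beta$.
Level $0$ is \textit{selfish} and is denoted by $\ts$.
Level $1$ is (fully) \textit{altruistic} and is denoted by $\ta$.
Their masses are $r^\ts$ and $r^\ta$, and the population is \textit{two-type} if $r^\ts+r^\ta=1$.

Throughout the paper, every agent may use every route.
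In the terminology of~\cite{hillBrown}, the game is \textit{symmetric} and \textit{Braess-resistant}.
A flow is a \textit{Nash flow} if each level uses only routes of least cost for that level.

Let $\Lambda_\beta^H(x)$ be the minimum of $c^\beta_p(x)$ over the paths of $H$.
We omit $H$ for the whole network.
Nash flows have the following property.
\begin{itemize}
\item[(N)] A path of $H$ whose edges all carry flow of level $\beta$ has cost $\Lambda_\beta^H(x)$.
\end{itemize}
To see this, label each vertex by its $c^\beta$-distance from $o$.
Every edge costs at least the difference of its end labels, with equality if level $\beta$ uses it, and these differences telescope along a path.

The quantity $\Lambda^H_\beta$ is additive under series composition.
If $H=H_1\|H_2$, then (N) gives
\begin{equation}\label{eq:Parallel}
\Lambda_\beta^H(x)\le\Lambda_\beta^{H_j}(x),\text{ with equality if }x^\beta_{H_j}>0.
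\end{equation}

\subsection{Related Work}

Chen and Kempe~\cite{chenKempe} bound the price of anarchy of partly altruistic populations.
Brown and Marden~\cite{brownMarden} show that marginal-cost incentives need not be perverse on parallel networks, but can be on general ones.
Sekar et al.~\cite{sekar} study affine latencies $au+b$ that some agents perceive as $\gamma au+b$, so that $\gamma=2$ is altruism.
For $1\le\gamma\le2$, they prove that such agents do no harm, relative to an all-selfish population, on series of linearly independent networks.
This class comes from~\cite{acemoglu}, which builds on~\cite{milchtaich}.
Sekar et al.\ also give a series-parallel example in which $\gamma=2$ is harmful, so the existence of perversity in our setting is their observation.

The closest quantitative result is due to Brown~\cite{brown}.
For series-parallel networks with type-dependent route sets and posynomials of degree $d$, he obtains the perversity index $1+d\min\{r^\ts,r^\ta\}$, and he raises the case of diverse altruism levels as a next step.
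For $0<r^\ta<1$ this index is unbounded in $d$.
Our bounds use unrestricted routes to remove that dependence, and Theorem~\ref{thm:Main} also permits a baseline that already contains altruists.
More recently, Yi and Wei~\cite{yiWei} give sufficient conditions for altruists to help or harm in a given instance.
One of them is that the selfish flow fit under an all-selfish equilibrium flow.
Our main proof estimates the loss when it does not fit.

Several of our tools have precedents.
Comparing two flows by induction on a series-parallel construction is standard; see~\cite{milchtaich} and, for Stackelberg routing,~\cite{swamy}.
That two types are special on these networks is familiar from the uniqueness theory of atomic splittable games~\cite{bhaskar}.
Reducing an equilibrium bound to an inequality on one edge is the usual method for the price of anarchy~\cite{roughgarden}.

\section{Contribution: The Harm of Altruism Has a Sharp Constant Bound}\label{sec:Contribution}

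Our bounds depend on the latencies through one number.

\begin{definition}
If all latencies are posynomials of degree at most $d$, let
\begin{equation}
\kappa=\kappa_d:=\Big(\frac{d}{d+1}\Big)^{d+1}.
\end{equation}
For general convex latencies, let $\kappa=1$.
\end{definition}

The sequence $\kappa_d$ increases to $1/\eu$, and $\kappa_1=1/4$.
Suprema of ratios below are taken over instances and Nash flows for which the denominator is positive.

\begin{theorem}\label{thm:Main}
Consider a symmetric, Braess-resistant game on a series-parallel network.
Let $x$ and $\tilde x$ be Nash flows of two-type populations with altruistic fractions $r^\ta$ and $\tilde r^\ta$, where $0\le\tilde r^\ta<r^\ta\le1$.
Then
\begin{equation}\label{eq:Main}
\LL(x)\le\big(1+\kappa(1-r^\ta)\big)\LL(\tilde x).
\end{equation}
For every such pair of fractions, the supremum of $\LL(x)/\LL(\tilde x)$ is $1+(1-r^\ta)/\eu$ over posynomial latencies of unrestricted degree, and $2-r^\ta$ over convex latencies.
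\end{theorem}

The supremum does not depend on $\tilde r^\ta$.
Thus converting very few agents can be as harmful as converting many, but the losses from successive conversions do not compound.
The second theorem allows intermediate levels of altruism.

\begin{theorem}\label{thm:Levels}
Consider a symmetric, Braess-resistant game on a series-parallel network.
Let $x$ be a Nash flow of a population with finitely many levels in $[0,1]$, of which mass $r^\ta$ has level $1$.
Let $\bar x$ be an all-selfish Nash flow.
Then
\begin{equation}\label{eq:Levels}
\LL(x)\le\big(1+\kappa(1-r^\ta)\big)\LL(\bar x).
\end{equation}
Over all such games and populations, the supremum of $\LL(x)/\LL(\bar x)$ is $1+1/\eu$ for posynomial latencies of unrestricted degree, and $2$ for convex latencies.
\end{theorem}

It remains to say on which networks the loss occurs.

\begin{definition}[\cite{milchtaich,acemoglu}]
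A network is \textit{linearly independent} (LI) if it is a single edge, a parallel composition of two LI networks, or a series composition of an LI network and a single edge, in either order.
A \textit{series of linearly independent networks} (SLI) is a series composition of one or more LI networks.
\end{definition}

\begin{theorem}\label{thm:Dichotomy}
Fix a series-parallel network, and consider symmetric, Braess-resistant two-type games on it.
\begin{enumerate}
\item If the network is SLI, then $\LL(x)\le\LL(\tilde x)$ for all convex latencies and all $x,\tilde x$ as in Theorem~\ref{thm:Main}.
\item Otherwise, there are affine latencies and Nash flows whose total latency is strictly increasing in $r^\ta\in[0,1/20]$.
Moreover, for $\tilde r^\ta=0$ and each $r^\ta\in(0,1]$, both suprema in Theorem~\ref{thm:Main} are approached on this network.
\end{enumerate}
\end{theorem}

For two-type populations and posynomial latencies, the perversity index of a fixed series-parallel network is therefore either $1$ or $1+1/\eu$.

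\section{Proofs of Theorems~\ref{thm:Main}--\ref{thm:Dichotomy}}\label{sec:Proof}

The lemmas of this section are proved in the Appendix.

\subsection{Two-Type Populations}

We prove~\eqref{eq:Main} in four steps:
\begin{enumerate}
\item Lemma~\ref{lem:Order} implies that the latency of the fastest route does not rise when altruists are added.
\item Lemma~\ref{lem:Residual} finds an alternative routing for the altruists within the room that $x^\ts$ leaves under $\tilde x$.
\item Lemma~\ref{lem:Edge} bounds the error of this comparison on one edge.
\item The altruists' equilibrium condition combines these facts.
\end{enumerate}

For two-type Nash flows $x$ and $\tilde x$, a component $H$ and $\theta\in\{\ta,\ts\}$, write
\begin{gather*}
\Delta_H=x_H-\tilde x_H,\qquad \Delta_H^\theta=x^\theta_H-\tilde x^\theta_H,\\
D_H^\theta=\Lambda^H_\theta(x)-\Lambda^H_\theta(\tilde x).
\end{gather*}

\begin{lemma}\label{lem:Order}
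Let $x,\tilde x$ be any two-type Nash flows for the same latencies, and let $\{\theta,\theta'\}=\{\ta,\ts\}$.
For every component $H$,
\begin{align}
\Delta^\theta_H<0<D^\theta_H&\ \Longrightarrow\ \Delta_H>0\text{ and }D_H^{\theta'}>0,\label{eq:OrderA}\\
D^\theta_H<0<\Delta^\theta_H&\ \Longrightarrow\ \Delta_H<0\text{ and }D_H^{\theta'}<0.\label{eq:OrderB}
\end{align}
\end{lemma}

The whole network has $\Delta_H=0$.
Hence $\tilde r^\ta<r^\ta$ implies
\begin{equation}\label{eq:Costs}
\Lambda_\ts(x)\le\Lambda_\ts(\tilde x),\qquad\Lambda_\ta(x)\ge\Lambda_\ta(\tilde x).
\end{equation}
These inequalities are stated in~\cite[Corollary 4.2]{hillBrown}.
We prove them independently, because the argument there orders the edge flows of one type, whereas costs depend on total edge flows.

\begin{lemma}\label{lem:Residual}
Let $f$ and $g$ be flows through a component $H$.
There is a flow $z$ through $H$ of value $(g_H-f_H)^+$ with $0\le z_e\le(g_e-f_e)^+$ on every edge, where $y^+=\max\{y,0\}$.
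\end{lemma}

This is a standard property of series-parallel networks (cf.~\cite{milchtaich,swamy}).

\begin{lemma}\label{lem:Edge}
Let $\ell$ be the latency of an edge and $m$ its marginal cost.
For $u,v\in[0,1]$ and $0\le w\le u$,
\begin{multline}\label{eq:Edge}
(v-u)\big(m(u)-\ell(v)\big)+w\big(\ell(u)-\ell(v)\big)\\
\le\kappa(u-w)\ell(v).
\end{multline}
\end{lemma}

In our applications $w$ is the altruistic flow on the edge, so the error is charged only to the other agents.

\textit{Proof of Theorem~\ref{thm:Main}:}
Apply Lemma~\ref{lem:Residual} to $f=x^\ts$ and $g=\tilde x$.
This gives a flow $z$ of value $r^\ta$ with $0\le z_e\le(\tilde x_e-x_e^\ts)^+$.
Put
\[
T_e=z_em_e(x_e)-x^\ta_e\big(m_e(x_e)-\ell_e(x_e)\big).
\]
Altruists use routes of least marginal cost, so $\sum_e x_e^\ta m_e(x_e)\le\sum_e z_em_e(x_e)$.
Consequently,
\begin{equation}\label{eq:VI}
\LL(x)-r^\ts\Lambda_\ts(x)=\sum_e x_e^\ta\ell_e(x_e)\le\sum_eT_e.
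\end{equation}

We claim that
\begin{equation}\label{eq:T}
T_e-z_e\ell_e(\tilde x_e)\le\kappa(\tilde x_e-z_e)\ell_e(\tilde x_e).
\end{equation}
If $z_e=0$, the left side is non-positive.
Otherwise let $u=x_e$, $v=\tilde x_e$ and $w=x^\ta_e$, so that $0<z_e\le v-u+w$.
The left side of~\eqref{eq:T} is an affine function of $z_e$.
It is non-positive at $0$, and at $v-u+w$ it equals the left side of~\eqref{eq:Edge}.
It is therefore at most $\kappa(u-w)\ell_e(v)$.
Since $u-w\le v-z_e$, the claim follows.

Now $\tilde x-z$ is a non-negative flow of value $r^\ts$, so
\[
\sum_e(\tilde x_e-z_e)\ell_e(\tilde x_e)\ge r^\ts\Lambda_\ts(\tilde x).
\]
Summing~\eqref{eq:T} and using $\kappa\le1$ gives
\begin{align*}
\sum_eT_e&\le\LL(\tilde x)-(1-\kappa)\sum_e(\tilde x_e-z_e)\ell_e(\tilde x_e)\\
&\le\LL(\tilde x)-(1-\kappa)r^\ts\Lambda_\ts(\tilde x).
\end{align*}
Together with~\eqref{eq:VI} and~\eqref{eq:Costs}, this yields
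\[
\LL(x)\le\LL(\tilde x)+\kappa r^\ts\Lambda_\ts(\tilde x).
\]
As $\Lambda_\ts(\tilde x)\le\LL(\tilde x)$, we obtain~\eqref{eq:Main}.
Section~\ref{sec:Tight} gives the matching lower bounds.\hfill$\blacksquare$

\subsection{Several Levels of Altruism}

Agents of intermediate level need not minimize latency or marginal cost, so~\eqref{eq:VI} is no longer available.
Instead we sort the agents, and bound their excess delay one component at a time.
Let $x$ and $\bar x$ be as in Theorem~\ref{thm:Levels}.

A \textit{group} $i$ consists of a mass $w_i>0$ of agents with a common level $\beta_i$ and a common route.
Let $I_H$ be the set of groups passing through $H$.
For $i\in I_H$, let $\ell_H(i)$ and $m_H(i)$ be the latency and marginal cost, under $x$, of the part of its route in $H$.

\begin{lemma}\label{lem:Sort}
The edge flows $x_e^\beta$ can be decomposed into groups $1,\dots,N$ so that $m_H(i)\ge m_H(j)$ for every component $H$ and all $i<j$ in $I_H$.
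\end{lemma}

Fix these groups.
By (N), each follows a least-cost path for its level in every component it visits.
In this subsection and in the proof of the next lemma, put $\Delta_H=x_H-\bar x_H$ and $\lambda_H=\Lambda^H_\ts(\bar x)$.
Call $S\subseteq I_H$ \textit{admissible} if it contains all groups of level $1$ in $I_H$, and define its \textit{excess delay} by
\[
X_H(S)=\sum_{i\in S}w_i\big(\ell_H(i)-\lambda_H\big).
\]

\begin{lemma}\label{lem:Excess}
For a component $H$, consider the inequality
\begin{equation}\label{eq:Excess}
X_H(S)\le\Delta_H(M-\lambda_H)+\kappa\lambda_H(x_H-x_H^\ta).
\end{equation}
\begin{itemize}
\item[(a)] If $\Delta_H\ge0$, it holds for every admissible $S$ and every $M\ge\lambda_H$ such that $m_H(i)\le M$ for all $i\in S$.
\item[(b)] If $\Delta_H<0$, there is a path $q$ of $H$ with $\ell_q(x)\le\lambda_H$ such that it holds with $M=m_q(x)$ for every admissible $S$.
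\end{itemize}
\end{lemma}

Here $M$ acts as a price for moving flow into or out of $H$.
The corresponding term vanishes when the flow through $H$ is unchanged.

\textit{Proof of Theorem~\ref{thm:Levels}:}
Apply part (a) to the whole network, with $S$ the set of all groups and $M$ large.
Then $\Delta_H=0$, $\lambda_H=\LL(\bar x)$ and $X_H(S)=\LL(x)-\LL(\bar x)$, which gives~\eqref{eq:Levels}.
The lower bounds follow from Theorem~\ref{thm:Main} with $\tilde r^\ta=0$ and $r^\ta\to0$.\hfill$\blacksquare$

\subsection{Networks on which Altruism Never Hurts}

\begin{lemma}\label{lem:LI}
If the network is LI and $x,\tilde x$ are as in Theorem~\ref{thm:Main}, then $\LL(x)\le\LL(\tilde x)$.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:Dichotomy}:}
In an SLI network, all traffic crosses each of the LI networks in the series.
By (N), the restrictions of $x$ and $\tilde x$ to each of them are Nash flows with fractions $r^\ta$ and $\tilde r^\ta$.
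Summing Lemma~\ref{lem:LI} over them proves part 1.
Part 2 is proved in Section~\ref{sec:Embed}.\hfill$\blacksquare$

\section{Series-Parallel Networks that are not SLI Exhibit the Worst Case}\label{sec:Examples}

Our examples use the five-edge network
\[
F=\big((e_1\|e_2)+(e_3\|e_4)\big)\,\|\,e_5.
\]
We abbreviate $\ell_{e_i}$ and $m_{e_i}$ to $\ell_i$ and $m_i$.

\subsection{Total Latency is not Monotone}\label{sec:Affine}

Let
\begin{gather*}
\ell_1(u)=\ell_3(u)=10u,\qquad \ell_2(u)=9,\\
\ell_4(u)=\ell_5(u)=4+10u.
\end{gather*}
For $r^\ta=\alpha\in[0,1/20]$, consider the following flow.
\[
\begin{array}{c|c|c|c}
&\text{flow}&\text{latency}&\text{marginal cost}\\\hline
e_1&0.48-0.6\alpha&4.8-6\alpha&9.6-12\alpha\\
e_2&\alpha&9&9\\
e_3&0.44+0.2\alpha&4.4+2\alpha&8.8+4\alpha\\
e_4&0.04+0.2\alpha&4.4+2\alpha&4.8+4\alpha\\
e_5&0.52-0.4\alpha&9.2-4\alpha&14.4-8\alpha
\end{array}
\]
All altruists take $(e_2,e_4)$, which is possible since $\alpha\le0.04+0.2\alpha$.
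Their cost $13.8+4\alpha$ is the least marginal cost of a route.
Selfish agents take $(e_1,e_3)$, $(e_1,e_4)$ and $e_5$, each of which has the least latency, $9.2-4\alpha$.
So this is a Nash flow, and
\begin{align*}
\LL&=(1-\alpha)(9.2-4\alpha)+\alpha(13.4+2\alpha)\\
&=9.2+0.2\alpha+6\alpha^2.
\end{align*}

Making any mass $\varepsilon\in(0,\alpha)$ of altruists selfish thus strictly lowers total latency, contrary to~\cite[Theorem 3.1]{hillBrown}.
It also lowers the flow on the selfish route $(e_1,e_3)$, contrary to~\cite[Lemma 4.3]{hillBrown}.

\subsection{The Bounds are Tight}\label{sec:Tight}

The idea is as follows.
A few altruists relieve $e_1$ by taking a very long detour on $e_2$.
A still smaller mass moves in from the bypass and congests $e_3$ and $e_4$.
This cancels the benefit to the selfish agents, and the cost of the detour remains.

If $r^\ta=1$, constant latencies give the required ratio $1$.
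So let $s=1-r^\ta>0$ and $\alpha=\tilde r^\ta<r^\ta$.
We use $F$ if $\alpha=0$, and $F\|e_6$ if $\alpha>0$.
When $\alpha=0$, all mention of $e_6$ should be ignored.
Let $n$ be a large integer and $h=s(1+1/n)$.
Limits are taken as $n\to\infty$.

\textit{The first edge.}
We need a latency $\ell_1$, depending on $n$, with
\[
\ell_1(h)=1,\qquad\ell_1(s)\to\rho,\qquad K/n\to k,
\]
where $K=m_1(s)$ and $\rho,k\in(0,1)$.

For posynomials take $\ell_1(u)=(u/h)^n$, which gives $\rho=k=1/\eu$.
For convex latencies choose any $k\in(0,1)$, put $\rho=1-k$, and take $\ell_1(u)=\psi(n(u/s-1))$.
Here $\psi(y)=\rho+ky$ for $y\ge0$ and $\psi(y)=\rho\exp(ky/\rho)$ for $y<0$.
All other latencies will be posynomials in both cases.

\textit{The other edges.}
Fix $\delta\in(0,1-\rho)$ and define
\begin{align*}
\lambda&=1+\delta/n,& M&=K+(n+1)\delta,\\
b&=s\,n^{-1/n^2},& w&=n^{1/n}(h-b),\\
\tilde c&=1-h-\alpha,& c&=1-s-w-\alpha_n,
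\end{align*}
where
\[
\alpha_n=\alpha\Big(\frac{M-\lambda}{K-\lambda}\Big)^{1/n^2}.
\]
We have $0<w-s/n=O(n^{-2}\log n)$ and $0\le\alpha_n-\alpha=O(n^{-2})$.
Hence $c$ and $\tilde c$ tend to $r^\ta-\alpha>0$, and $0<\tilde c-c=o(1/n)$.
In particular, $\xi:=(\tilde c/c)^{2n}\to1$.
Put
\[
B=\frac{M-\lambda}{2n+1-\xi},\qquad A=\lambda-\xi B.
\]
Since $B\to(k+\delta)/2\in(0,1)$, both $A$ and $B$ are positive for large $n$.
The latencies are
\begin{align*}
\ell_2(u)&=K,&\ell_3(u)&=\delta(u/s)^{n^2},\\
\ell_4(u)&=\delta(u/w)^n,&\ell_5(u)&=A+B(u/c)^{2n},
\end{align*}
\[
\ell_6(u)=\lambda+\frac{K-\lambda}{n^2+1}(u/\alpha)^{n^2}.
\]
By construction,
\begin{gather*}
\ell_3(b)=\ell_4(h-b)=\delta/n,\qquad\ell_5(\tilde c)=\lambda,\\
m_5(c)=m_6(\alpha_n)=M,\qquad m_6(\alpha)=K.
\end{gather*}
Also $\ell_5(c)$, $\ell_6(\alpha)$ and $\ell_6(\alpha_n)$ all tend to $1$.

\textit{The flow with fewer altruists.}
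Let
\[
\tilde x=(h,\,0,\,b,\,h-b,\,\tilde c,\,\alpha),
\]
with the altruists on $e_6$.
Selfish agents have latency $\lambda$, and no route through $e_2$ or $e_6$ is faster.
Altruists have cost $K$.
No route has smaller marginal cost, because $m_1(h)\ge K$, $m_2=K$ and $m_5(\tilde c)\ge M>K$.
Thus $\tilde x$ is a Nash flow for large $n$, and $\LL(\tilde x)\to1$.

\textit{The flow with more altruists.}
Let
\[
x=(s,\,w,\,s,\,w,\,c,\,\alpha_n).
\]
The selfish agents take $(e_1,e_3)$.
The altruists, of mass $w+c+\alpha_n=r^\ta$, take $(e_2,e_4)$, $e_5$ and $e_6$.

We have $\ell_1(s)\le K$, $\ell_3(s)=\ell_4(w)=\delta$, and $\ell_1(s)+\delta\to\rho+\delta<1$.
So the selfish route is fastest for large $n$.
Moreover $m_1(s)=m_2=K$ and $m_3(s)\ge m_4(w)=(n+1)\delta$.
So all three altruistic routes have the least marginal cost, $M$.
Thus $x$ is a Nash flow.
Since $wK\to sk$,
\[
\LL(x)\to s(\rho+\delta)+sk+(1-s).
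\]

Letting $\delta\uparrow1-\rho$ shows that the supremum of $\LL(x)/\LL(\tilde x)$ is at least $1+sk$.
This is $1+s/\eu$ for posynomials, and it tends to $1+s$ for convex latencies as $k\uparrow1$.
The proof of Theorem~\ref{thm:Main} is complete.\hfill$\blacksquare$

\subsection{Transferring the Examples to Other Networks}\label{sec:Embed}

Take a series-parallel network that is not SLI.
Write it as a series of networks, each an edge or a parallel composition.
One of these is not LI, and so has the form $Q\|Q'$ with $Q$ not LI.

Some component of $Q$ is a series composition $U+W$ in which both $U$ and $W$ have at least two paths.
Otherwise $Q$ would be LI by induction, since a single path can be attached one edge at a time.
Hence $U$ contains a component $U_1\|U_2$, and $W$ contains a component $W_1\|W_2$.

Select a route through $U_1$ and $W_1$, and one path in each of $U_2$, $W_2$ and $Q'$.
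The selected edges contain exactly five routes, which correspond to those of $F$.
Assign $\ell_1,\dots,\ell_5$ to one selected edge in each of $U_1,U_2,W_1,W_2,Q'$, respectively.
Give the other selected edges latency zero, and all remaining edges a sufficiently large constant latency.

The Nash flows on $F$ from Section~\ref{sec:Affine}, and from Section~\ref{sec:Tight} with $\alpha=0$, become Nash flows on this network with the same total latencies.
This proves part 2 of Theorem~\ref{thm:Dichotomy}.\hfill$\blacksquare$

\section{CONCLUSIONS}\label{sec:Conclusion}

On series-parallel networks with unrestricted routes, adding altruists to a two-type population can raise total latency.
The worst-case factor is $1+1/\eu$ for posynomial latencies and $2$ for convex ones, and the loss is excluded precisely on SLI networks.
The same constants govern populations with several altruism levels, measured against selfish routing.

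Two questions remain open.
For a fixed degree $d$, the constant $\kappa_d$ gives an upper bound that we do not claim is tight.
We have also not treated a general increase in altruism levels from a baseline that is not all-selfish, beyond the two-type case.

\section*{APPENDIX}

When $H$ is composed of $H_1$ and $H_2$, a subscript $j$ on $\Delta$, $D$, $\lambda$ or $X$ stands for $H_j$.

\textit{Proof of Lemma~\ref{lem:Order}:}
We prove both implications, for both types, by induction on $H$.
Exchanging $x$ and $\tilde x$ turns one into the other, so it suffices to carry out the step for~\eqref{eq:OrderA}.
Assume $\Delta_H^\theta<0<D_H^\theta$.

\textit{Case 1: $H$ is an edge.}
For $v<u$ we have $m(u)-m(v)\ge\ell(u)-\ell(v)\ge0$.
If $\ell(u)=\ell(v)$, then $\ell'$ vanishes on $[v,u]$ and $m(u)=m(v)$.
So on any edge, $D^\ts$ and $D^\ta$ are either both zero or both of the same strict sign as $\Delta$.
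This gives~\eqref{eq:OrderA}.

\textit{Case 2: $H=H_1+H_2$.}
Both parts have the same flow differences as $H$.
Say $D_1^\theta>0$.
By induction, $\Delta_H>0$ and $D_1^{\theta'}>0$.
Then $\Delta_H^{\theta'}=\Delta_H-\Delta_H^\theta>0$.
If $D_2^{\theta'}<0$, then~\eqref{eq:OrderB} for $H_2$ would give $\Delta_H<0$.
Hence $D_H^{\theta'}=D_1^{\theta'}+D_2^{\theta'}>0$.

\textit{Case 3: $H=H_1\|H_2$.}
For either type $\eta$, \eqref{eq:Parallel} gives
\begin{equation}\label{eq:Branch}
\begin{aligned}
\tilde x^\eta_{H_j}>0&\ \Longrightarrow\ D_j^\eta\ge D_H^\eta,\\
x^\eta_{H_j}>0&\ \Longrightarrow\ D_j^\eta\le D_H^\eta.
\end{aligned}
\end{equation}
Say $\Delta_1^\theta<0$.
Then $D_1^\theta\ge D_H^\theta>0$, so by induction $\Delta_1>0$ and $D_1^{\theta'}>0$.
It follows that $\Delta_1^{\theta'}>0$, and hence $D_H^{\theta'}\ge D_1^{\theta'}>0$.

Suppose $\Delta_2<0$.
Then $\Delta_2^\eta<0$ for some type $\eta$, and $D_2^\eta\ge D_H^\eta>0$.
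Induction gives $\Delta_2>0$, a contradiction.
Therefore $\Delta_H=\Delta_1+\Delta_2>0$.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:Residual}:}
On an edge, take $z_e=(g_e-f_e)^+$.
In a series composition, the two flows given by induction have the same value and can be joined.
In a parallel composition, their sum has value $\sum_j(g_{H_j}-f_{H_j})^+\ge(g_H-f_H)^+$, and we scale it down if necessary.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:Edge}:}
Both sides are affine in $w$, so it is enough to check $w=u$ and $w=0$.
For $w=u$ the claim reads
\[
u\ell(u)+(v-u)m(u)\le v\ell(v),
\]
which is the tangent inequality for the convex function $y\ell(y)$.

For $w=0$, put $g=(v-u)(m(u)-\ell(v))$.
We must show $g\le\kappa u\ell(v)$.
The case $w=u$ gives $g\le u(\ell(v)-\ell(u))\le u\ell(v)$, which settles $\kappa=1$.

The desired inequality is linear in $\ell$, so for posynomials it suffices to treat $\ell(y)=y^i$ with $i\le d$.
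If $i=0$ or $u\ge v$, then $g\le0$.
Otherwise write $u=\tau v$ with $0\le\tau<1$.
The AM--GM inequality gives $(i+1)\tau^i-1\le i\tau^{i+1}$, so
\begin{align*}
g&=v^{i+1}(1-\tau)\big((i+1)\tau^i-1\big)\\
&\le i\tau^i(1-\tau)\,uv^i.
\end{align*}
The maximum of $i\tau^i(1-\tau)$ is $\kappa_i\le\kappa_d$, attained at $\tau=i/(i+1)$.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:Sort}:}
Keep all edge costs fixed at their values under $x$, and process the levels in increasing order.
For level $\beta$, consider the routes whose edges all carry remaining flow of that level.
Choose one of largest marginal cost, and remove as much flow along it as possible to form the next group.
Each step empties an edge for that level, so the process ends with all flow decomposed.

Let $i<j$ lie in $I_H$, and let $p,q$ be their paths in $H$.
Suppose $\beta_i=\beta_j$.
Replacing $p$ by $q$ in the route of $i$ gives a route that was available when $i$ was formed.
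Hence $m_p(x)\ge m_q(x)$.

Suppose $\beta_i<\beta_j$.
By (N), the affine function $\beta\mapsto c_p^\beta(x)-c_q^\beta(x)$ is non-positive at $\beta_i$ and non-negative at $\beta_j$.
It is thus non-negative at $1$, and again $m_p(x)\ge m_q(x)$.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:Excess}:}
We prove (a) and (b) together by induction on $H$.
Write $w(S)=\sum_{i\in S}w_i$.
Latency is at most marginal cost, so if $m_H(i)\le M$ for all $i\in S$, then
\begin{equation}\label{eq:Trivial}
X_H(S)\le w(S)(M-\lambda_H).
\end{equation}

\textit{Case 1: $H$ is an edge.}
Let $u=x_H$ and $v=\bar x_H$, so that $\lambda_H=\ell(v)$.
In (a) we may assume $S\ne\emptyset$, and then $M\ge m(u)$.
Since $\ell(u)\ge\ell(v)$, Lemma~\ref{lem:Edge} with $w=u$ gives
\[
X_H(S)\le u\big(\ell(u)-\ell(v)\big)\le\Delta_H\big(m(u)-\lambda_H\big),
\]
which suffices.
In (b) we have $\ell(u)\le\ell(v)$, so admissibility gives $X_H(S)\le x_H^\ta(\ell(u)-\ell(v))$.
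Take $q=H$ and apply Lemma~\ref{lem:Edge} with $w=x_H^\ta$.

\textit{Case 2: $H=H_1+H_2$.}
Both parts carry the same groups as $H$.
We have $\lambda_H=\lambda_1+\lambda_2$ and $X_H=X_1+X_2$.
For (b), join the two paths given by induction and add the two inequalities.

For (a), inequality~\eqref{eq:Trivial} suffices if $w(S)\le\Delta_H$.
Otherwise let $i_0$ be the first group of $S$, and put $M_j=m_{H_j}(i_0)$.
Then $M_1+M_2\le M$, and Lemma~\ref{lem:Sort} gives $m_{H_j}(i)\le M_j$ for all $i\in S$.
For each $j$,
\[
X_j(S)\le\Delta_H(M_j-\lambda_j)+\kappa\lambda_j(x_H-x_H^\ta).
\]
This holds by induction if $M_j\ge\lambda_j$.
If $M_j<\lambda_j$, it follows from~\eqref{eq:Trivial} for $H_j$ and $w(S)>\Delta_H$.
Adding over $j$ proves (a).

\textit{Case 3: $H=H_1\|H_2$.}
Write $\lambda=\lambda_H$.
By~\eqref{eq:Parallel}, $\lambda_j=\lambda$ whenever $\bar x_{H_j}>0$.
In particular, each branch with $\Delta_j<0$ has, by induction, a path $q_j$ as in (b) with $\ell_{q_j}(x)\le\lambda$.

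In (a), let $M^*$ be the minimum of $M$ and the values $m_{q_j}(x)$ of these branches, if there are any.
In (b) there is at least one such branch.
Let $q$ be a path $q_j$ of least marginal cost, and put $M^*=M=m_q(x)$.
This choice does not depend on $S$.

Remove from $S$ every group with $\beta_i<1$ and $\ell_H(i)\le\lambda$.
The set stays admissible, and $X_H(S)$ does not decrease.
Each remaining group $i$ satisfies, for each $q_j$,
\begin{multline*}
(1-\beta_i)\big(\ell_H(i)-\ell_{q_j}(x)\big)\\
+\beta_i\big(m_H(i)-m_{q_j}(x)\big)\le0
\end{multline*}
by (N).
It also has $\beta_i=1$ or $\ell_H(i)>\ell_{q_j}(x)$, so $m_H(i)\le m_{q_j}(x)$.
Thus $m_H(i)\le M^*$ for all $i\in S$.

If $M^*<\lambda$, then $X_H(S)\le0$ by~\eqref{eq:Trivial}.
In this situation $\Delta_H(M-\lambda)\ge0$ in both (a) and (b), so~\eqref{eq:Excess} holds.

If $M^*\ge\lambda$, we claim that each branch satisfies
\begin{multline*}
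\sum_{i\in S\cap I_{H_j}}w_i\big(\ell_H(i)-\lambda\big)\\
\le\Delta_j(M^*-\lambda)+\kappa\lambda(x_{H_j}-x_{H_j}^\ta).
\end{multline*}
If $\Delta_j<0$, this follows from (b) for $H_j$ and $M^*\le m_{q_j}(x)$.
If $\Delta_j\ge0$ and $\bar x_{H_j}>0$, it is (a) for $H_j$.
If $\bar x_{H_j}=0$, the left side is at most $x_{H_j}(M^*-\lambda)=\Delta_j(M^*-\lambda)$.
Adding over $j$ and using $\Delta_HM^*\le\Delta_HM$ gives~\eqref{eq:Excess}.\hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:LI}:}
Use a construction of the network in which every series step attaches a single edge.
By induction, every path of a component has an edge lying on no other path of that component.
So if all edges of such a path carry flow, some type uses the entire path.

Call $H$ \textit{regular} if $x_H^\ts=0$, or $\tilde x_H^\ta=0$, or $D_H^\ts\le0\le D_H^\ta$.
The whole network is regular by~\eqref{eq:Costs}.

\textit{Step 1: Regularity is inherited.}
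If $H_1\|H_2$ is regular, then so are both branches, by~\eqref{eq:Branch}.
Now let a regular $H$ consist of $H_1$ in series with an edge $e$.
We show that $H_1$ is regular, and we may assume $D_H^\ts\le0\le D_H^\ta$.
By Case 1 of the proof of Lemma~\ref{lem:Order}, there are three possibilities.
\begin{itemize}
\item $D_e^\ts=D_e^\ta=0$. Then $D_1^\theta=D_H^\theta$ for both types.
\item $D_e^\ts$, $D_e^\ta$ and $\Delta_H$ are positive. Then $D_1^\ts<0$, so~\eqref{eq:OrderB} forces $\Delta_1^\ts\le0$. Hence $\Delta_1^\ta>0$, and~\eqref{eq:OrderB} forces $D_1^\ta\ge0$.
\item $D_e^\ts$, $D_e^\ta$ and $\Delta_H$ are negative. Then $D_1^\ta>0$, so~\eqref{eq:OrderA} forces $\Delta_1^\ta\ge0$. Hence $\Delta_1^\ts<0$, and~\eqref{eq:OrderA} forces $D_1^\ts\le0$.
\end{itemize}

\textit{Step 2: Comparing total latencies.}
Let
\[
C_H=\sum_{e\in H}\big(x_e\ell_e(x_e)-\tilde x_e\ell_e(\tilde x_e)\big).
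\]
For an edge with $\Delta_e\ne0$, let $\sigma_e=C_e/\Delta_e$, and let $\sigma_p$ be the sum of these slopes along a path $p$.
We prove the following for every regular $H$, which implies the lemma.
If $\Delta_H=0$, then $C_H\le0$.
Otherwise $H$ has a path $p$, with $\Delta_e$ of the same strict sign as $\Delta_H$ on all its edges, such that $C_H\le\Delta_H\sigma_p$.

The claim is immediate for an edge, and it is preserved when an edge is attached in series.
Let $H=H_1\|H_2$.
By Step 1, induction applies to both branches.
If $\Delta_1=\Delta_2=0$, add their inequalities.
If $\Delta_1,\Delta_2$ are not both zero and do not have opposite signs, choose among the paths given by induction one that maximizes $\Delta_H\sigma_p$.

There remains the case $\Delta_1>0>\Delta_2$, with paths $p$ in $H_1$ and $q$ in $H_2$.
It suffices to show $\sigma_p\le\sigma_q$, since then
\[
C_H\le\Delta_1\sigma_p+\Delta_2\sigma_q\le\min\{\Delta_H\sigma_p,\Delta_H\sigma_q\}.
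\]
Convexity gives $\sigma_p\le m_p(x)$ and $m_q(x)\le\sigma_q$.
Some type uses $p$ in $x$, and some type uses $q$ in $\tilde x$.
If altruists use $p$ in $x$, then $m_p(x)\le m_q(x)$, and we are done.

Otherwise selfish agents use $p$ in $x$.
Then $\ell_p(x)\le\ell_q(x)$ and
\[
D_H^\ts\ge\ell_p(x)-\ell_p(\tilde x)\ge0.
\]
We also have $D_H^\ts\le0$.
If altruists use $q$ in $\tilde x$, this follows from regularity.
If selfish agents do, then $D_H^\ts\le\ell_q(x)-\ell_q(\tilde x)\le0$.
Hence $\ell_e(x_e)=\ell_e(\tilde x_e)$ on every edge of $p$, and
\[
\sigma_p=\ell_p(x)\le\ell_q(x)\le m_q(x)\le\sigma_q.
\]
This completes the induction.\hfill$\blacksquare$

\end{document}
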